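# Minimax Bounds for Latent MDPs and POMDPs with Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give matching upper and lower bounds for learning a partially observable environment whose hidden variables are disclosed after each episode. For latent MDPs with $M$ contexts, $S$ states, $A$ actions and at most $\Gamma$ successors per transition, the minimax regret over $K$ episodes is of order $\sqrt{MSA\Gamma K}$. For POMDPs with $X$ latent states and $Y$ observations it is of order $\sqrt{(XA\Gamma+XY)K}$. These rates, capped at $K$, hold up to logarithmic factors for every $K$, and up to universal constants over a wide range of parameters. The factor $\Gamma$, which can be removed in fully observed MDPs, is thus unavoidable as soon as there are two contexts.

**Contents.** 1 Introduction · 2 Notation · 3 Estimation · 4 Widest Plausible Policy Algorithm · 5 Upper Bounds · 6 Using a Planner · 7 Lower Bounds · 8 Conclusion · A Proof of Lower Bounds · B Technical Results · C Proof of Lemma 5 · D Table of Notation

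## 1 Introduction

An agent that acts on partial information can often see afterwards what was hidden from it. A simulator can report its internal state, and a task can be labelled once it is over. We ask how many episodes are needed to learn in this situation. Unless stated otherwise, the total reward of an episode lies in $[0,1]$.

For latent MDPs with the context given in hindsight, Kwon et al. (2021) proved regret $\tilde O(\sqrt{MS^2AHK})$, where $H$ is the horizon. The best bounds we know of are those of Zhou, Wang and Du (2023), which in the worst case are

$$\tilde O\big(\sqrt{MSA\Gamma K}+MS^2A\big)\qquad\text{and}\qquad\Omega\big(\sqrt{MSAK}\big).$$

They left open whether $\Gamma$, which can be as large as $S$, is necessary. For one context it is not needed in the leading term (Z. Zhang, Ji and Du, 2021).

For POMDPs with latent states given in hindsight, and with rewards in $[0,1]$ at each step, Lee et al. (2023) state a regret bound of $\tilde O(\sqrt{(XYH^5+XAH^4)K})$. They prove a sample-complexity lower bound of $\Omega(XY/\epsilon^2)$ and leave the dependence on $H$ open. T. Zhang, Chen and Huang (2024) give $\tilde O(H^{5/2}\sqrt{X^2YAK})$ for time-varying models.

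We show that the minimax rates of the two problems are

$$\sqrt{MSA\Gamma K}\qquad\text{and}\qquad\sqrt{(XA\Gamma+XY)K}.$$

The lower bound for latent MDPs gains a factor $\sqrt\Gamma$. The upper bound has no polynomial dependence on $H$, and its leading term has no logarithmic factor once $\Gamma$ is at least logarithmic in the other parameters. The lower bound for POMDPs also shows that the dependence on $X$ stated by Lee et al. is too small (Remark 10).

The upper bound builds on an idea of Lattimore and Hutter (2012). They bound each one-step error by a local standard deviation, add the local variances using the identity of Sobel (1982), and apply the same estimate again to the resulting error term. Their analysis of MDPs assumes two successors and otherwise pays a factor $|S|$ in sample-complexity. Under partial observability, that factor turns out to be the true cost.

## 2 Notation

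A table of notation is in Appendix D.

**General.** Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants. For distributions on a finite set, $h(p,q)^2:=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$. The Hellinger distance $h$ is a metric, and $h^2\le\min\{2,\mathrm{KL}\}$.

**POMDPs.** There are at most $X$ latent states, $Y$ observations and $A$ actions. At each of $H$ steps the latent state emits an observation, the agent acts, and the latent state moves. A policy is a deterministic map from observed histories to actions. The latent states are disclosed when the episode ends.

**Latent MDPs.** There are at most $M$ MDPs, called contexts, on a common set of at most $S$ states and $A$ actions. One is drawn at the start of each episode. A policy sees past states, actions and rewards. The context is disclosed after the $H$ steps.

In both models the initial distribution and the non-negative reward function are known. Transitions and emissions are unknown and do not depend on time. Each transition distribution has at most $\Gamma$ atoms, whose locations are unknown. We put

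$$B:=MSA\Gamma\ \text{ for latent MDPs},\qquad B:=XA\Gamma+XY\ \text{ for POMDPs}.$$

**Learning.** Let $V^\pi$ be the expected total reward of $\pi$, and let $\Delta(\pi):=\max_{\pi'}V^{\pi'}-V^\pi$. Before episode $k$ the learner chooses a policy $\pi_k$, possibly at random. After $K$ episodes it recommends a policy $\hat\pi$. Define

$$\operatorname{Reg}(K):=\inf\sup\mathbf E\sum_{k\le K}\Delta(\pi_k),\qquad\operatorname{Err}(K):=\inf\sup\mathbf E\,\Delta(\hat\pi),$$

with the infimum over learners and the supremum over environments. Recommending a uniformly chosen $\pi_k$ shows that $\operatorname{Reg}(K)\ge K\operatorname{Err}(K)$.

**Rows.** We treat both models at once. A *model* is a family $p=(p_z)_{z\in Z}$ of distributions on finite sets, called *rows*. In the true model, row $z$ has at most $d_z$ atoms.

An episode begins with a seed of known distribution and continues with $T$ draws. The row $z_t$ used in draw $t$ is determined by the policy, the seed and the earlier outcomes. The whole trajectory $\tau$ is seen afterwards.

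- A latent MDP has $T=H$ and $MSA$ rows, each with $d_z=\Gamma$.
- A POMDP has $T=2H$. It has $XA$ rows with $d_z=\Gamma$ and $X$ rows with $d_z=Y$.

Let $R(\tau)$ be the total reward truncated at $1$. We write $\mathbf E_q^\pi$ for expectation in model $q$, and $V_q^\pi:=\mathbf E_q^\pi R$. The true model is $p$.

## 3 Estimation

This section is informal and explains where the rates come from.

Suppose there are two contexts, $\sigma=\pm1$. One transition leads to a state $(j,y)$, where $j$ is uniform on $\{1,\dots,d\}$ and the sign $y$ equals $\sigma$ with probability $(1+\eta\theta_j)/2$. The agent is then paid for guessing $\sigma$.

The best guess is $y\operatorname{sign}\theta_j$. The agent must therefore learn $d$ separate signs, which takes about $d/\eta^2$ visits. In an MDP it is enough to know the mean of one value function under each transition. Here the transition also determines what its outcome says about the context, so the whole distribution matters.

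We therefore estimate each row in full, to accuracy $h^2\approx d_z/n$ after $n$ samples. Adding these errors over $T$ draws would give $\sum_th_t$, which costs a power of the horizon. However, draw $t$ changes the value by only about $h_t\sigma_t$, where $\sigma_t^2$ is the conditional variance of the next value. These variances sum in expectation to $\operatorname{Var}R\le1/4$. The total error is thus about $(\sum_th_t^2)^{1/2}$. This argument needs no Markov property, so it applies to history-dependent policies.

## 4 Widest Plausible Policy Algorithm

Fix $K$ and $\delta\in(0,1]$, and define

$$L:=\log\frac{4|Z|KT}{\delta},\qquad c_z:=d_z+L,\qquad D:=\sum_zc_z.$$

Let $n_{k,z}$ be the number of draws from row $z$ before episode $k$. Let $\hat p_{k,z}$ be their empirical distribution, chosen arbitrarily if $n_{k,z}=0$.

**Definition 1 (Width).** The width of a trajectory $\tau$ at episode $k$ is $w_k(\tau)$, where

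$$b_{k,z}:=\frac{c_z}{c_z+n_{k,z}},\qquad\beta_k(\tau):=\sum_{t=1}^Tb_{k,z_t},\qquad w_k(\tau):=\min\big\{1,\sqrt{\beta_k(\tau)}\big\}.$$

**Algorithm 1.** For $k=1,\dots,K$:

1. Let $\mathcal M_k$ be the set of models $q$ with $h(q_z,\hat p_{i,z})^2\le4b_{i,z}$ for all $z$ and all $i\le k$.
2. Let $\Pi_k$ be the set of policies that are optimal in some $q\in\mathcal M_k$.
3. Play a policy $\pi_k\in\Pi_k$ that maximises $\mathbf E^\pi_{\hat p_k}w_k$, or any policy if $\Pi_k$ is empty.
4. Record the trajectory $\tau_k$.

Exploring among the surviving policies is a standard design; see for instance Z. Zhang et al. (2022). We use it because both $\Pi_k$ and $w_k$ can only shrink as $k$ grows.

## 5 Upper Bounds

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\Delta(\pi_k)\le C\left(\sqrt{\frac Dk}+\frac{DL}k\right)\qquad\text{for all }k\le K.$$

*On this event, for every $\epsilon>0$, at most $O(D/\epsilon^2+DL/\epsilon)$ episodes have $\Delta(\pi_k)>\epsilon$, and*

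$$\sum_{k\le K}\Delta(\pi_k)=O\left(\min\big\{\sqrt{DK}+DL^2,\ \sqrt{DKL}\big\}\right).$$

Note that $D=O(BL)$ always, and $D=O(B)$ when $\Gamma\ge L$.

**Proof overview.**

1. The true model lies in every $\mathcal M_k$ with high probability.
2. The error in the value of any policy is at most a constant times its expected width.
3. The same estimate, applied to the width itself, shows that $\pi_k$ is nearly the widest policy of $\Pi_k$ in the true model.
4. The largest expected width contracts whenever the number of episodes doubles, until it reaches the stated bound.

The last step avoids the logarithm that arises when widths are summed over all episodes at once.

**Analysis.** We need three lemmas.

**Lemma 3.** *With probability at least $1-\delta/4$, $p\in\mathcal M_K$.*

**Lemma 4.** *Let $a\ge1$, and let $q,q'$ be models with $h(q_z,q'_z)^2\le a^2b_{k,z}$ for all $z$. For every policy $\pi$ and every $[0,1]$-valued function $F$ of the trajectory,*

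$$|\mathbf E_q^\pi F-\mathbf E_{q'}^\pi F|\le9a\,\mathbf E_q^\pi w_k.$$

**Lemma 5.** *Let $2m\le K$ and $\alpha\in(0,1]$. Every sequence of trajectories satisfies*

$$\sum_{k=m}^{2m-1}w_k(\tau_k)\le\alpha\sum_{k=m}^{2m-1}w_m(\tau_k)+\frac5\alpha\big(\sqrt{Dm}+DL\big).$$

We first derive the theorem from them.

**Proof of Theorem 2.** For each power of two $m\le K/2$, Lemma 15 gives

$$\sum_k\mathbf E_p^{\pi_k}w_k\le2\sum_kw_k(\tau_k)+2L,\qquad\sum_kw_m(\tau_k)\le2\sum_k\mathbf E_p^{\pi_k}w_m+L,\tag1$$

where the sums run over $m\le k<2m$. The probability that any of these inequalities fails is at most $Ke^{-L}\le\delta/4$. Assume that they all hold and that $p\in\mathcal M_K$. Define

$$G_k:=\max_{\pi\in\Pi_k}\mathbf E_p^\pi w_k.$$

This sequence is non-increasing.

An optimal policy $\pi^*$ belongs to $\Pi_k$, and $\pi_k$ is optimal in some $q\in\mathcal M_k$. The triangle inequality gives $h(p_z,q_z)^2\le16b_{k,z}$. Lemma 4 with $a=4$ and $F=R$ therefore yields

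$$\Delta(\pi_k)\le\big(V_p^{\pi^*}-V_q^{\pi^*}\big)+\big(V_q^{\pi_k}-V_p^{\pi_k}\big)\le72G_k.\tag2$$

Next apply Lemma 4 to $p$ and $\hat p_k$, in both orders, with $a=2$ and $F=w_k$. For every $\pi$,

$$\tfrac1{19}\mathbf E_p^\pi w_k\le\mathbf E_{\hat p_k}^\pi w_k\le19\,\mathbf E_p^\pi w_k.\tag3$$

By the choice of $\pi_k$, it follows that $G_k\le361\,\mathbf E_p^{\pi_k}w_k$.

For $k\ge m$ we have $\pi_k\in\Pi_m$, so $\mathbf E_p^{\pi_k}w_m\le G_m$. Combining these facts with (1) and Lemma 5 gives

$$mG_{2m}\le\sum_{k=m}^{2m-1}G_k\le722\Big(\alpha(2mG_m+L)+\frac5\alpha\big(\sqrt{Dm}+DL\big)+L\Big).$$

Take $\alpha=1/5776$ and write $\epsilon_m:=\sqrt{D/m}+DL/m$. For a universal $C_1\ge1$,

$$G_{2m}\le G_m/4+C_1\epsilon_m.$$

We have $G_1\le1\le\epsilon_1$ and $\epsilon_m\le2\epsilon_{2m}$. Induction gives $G_m\le4C_1\epsilon_m$ for all powers of two $m\le K$. By monotonicity, $G_k\le8C_1\epsilon_k$ for all $k\le K$, and (2) proves the first claim.

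The remaining claims follow by solving for $k$ and by summing over $k$. For the last bound we also use $\Delta\le1$ and $\min\{1,\epsilon_k\}\le2\sqrt{DL/k}$. ∎

**Proof of Lemma 3.** Generate in advance an i.i.d. sequence for each row, and read its outcomes in order. Fix $z$ and $1\le n\le KT$. By Theorem 13 and Markov's inequality, the empirical distribution of the first $n$ outcomes has $n\,\mathrm{KL}\ge2c_z$ with probability at most $2^{d_z-1}e^{-c_z}\le e^{-L}$. Otherwise

$$h^2\le\min\{2,\ 2c_z/n\}\le\frac{4c_z}{c_z+n}.$$

The last bound is automatic for $n=0$. A union bound over $z$ and $n$ finishes the proof. ∎

Lemma 4 rests on the variance argument of Section 3, which we now make precise. Bounds of this general type are classical (Kabanov, Liptser and Shiryaev, 1986; see also Foster et al., 2021, Lemma A.13). What matters in Lemma 4 is that the square root is inside the expectation.

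**Lemma 6.** *Let $P$ and $Q$ be laws of a finite sequence $o_1,\dots,o_T$, given by conditional distributions $P_t(\cdot\mid o_{<t})$ and $Q_t(\cdot\mid o_{<t})$ on finite sets. Suppose that $\sum_th(P_t,Q_t)^2\le\beta$ along every sequence. Then $|\mathbf E_PF-\mathbf E_QF|\le2\sqrt\beta$ for every $[0,1]$-valued $F$.*

**Proof.** For $s\in(0,1)$, let $\mathbf E_s$ use the conditionals $sP_t+(1-s)Q_t$. Let $V_t(o_{\le t})$ be the expected value of $F$ when the sequence is continued with these conditionals. Let $\sigma_t^2$ be the variance of $V_t$ given $o_{<t}$. The product rule gives

$$\frac d{ds}\mathbf E_sF=\mathbf E_s\sum_t\sum_o(P_t-Q_t)(o)\,\big(V_t(o_{<t},o)-V_{t-1}(o_{<t})\big).$$

Factor $P_t-Q_t=(\sqrt{P_t}-\sqrt{Q_t})(\sqrt{P_t}+\sqrt{Q_t})$, and note that

$$\big(\sqrt{P_t}+\sqrt{Q_t}\big)^2\le\frac{sP_t+(1-s)Q_t}{s(1-s)}.$$

By Cauchy–Schwarz, the inner sum is at most $h(P_t,Q_t)\,\sigma_t/\sqrt{s(1-s)}$ in absolute value.

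Since $V_t$ is a martingale, $\mathbf E_s\sum_t\sigma_t^2=\operatorname{Var}_sF\le1/4$. A second use of Cauchy–Schwarz bounds the absolute value of the derivative by $\frac12\sqrt{\beta/(s(1-s))}$. Finally, $\int_0^1ds/\sqrt{s(1-s)}<4$. ∎

**Proof of Lemma 4.** Drop $\pi$ and $k$ from the notation. The partial sum $\beta^{(t)}:=\sum_{i\le t}b_{z_i}$ is determined before draw $t$. For $j\ge0$, let $P^j$ be the law that makes draw $t$ from $q$ if $\beta^{(t)}\le4^{-j}$, and from $q'$ otherwise.

All $b_z$ are positive, so for large $j$ the law $P^j$ is that of $q'$. The law $P^0$ follows $q$ until the partial sum exceeds $1$. Hence

$$|\mathbf E_qF-\mathbf E_{P^0}F|\le\mathbf P_q\{\beta>1\}\le\mathbf E_qw.$$

Both $P^j$ and $P^{j+1}$ follow $q$ until the first $t$ with $\beta^{(t)}>4^{-j-1}$. Such a $t$ exists with probability $\mathbf P_q\{w>2^{-j-1}\}$. From then on the two laws differ only at draws with $\beta^{(t)}\le4^{-j}$. The squared Hellinger distances of these draws sum to at most $a^24^{-j}$. Lemma 6, applied conditionally on the past, gives

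$$|\mathbf E_{P^j}F-\mathbf E_{P^{j+1}}F|\le2a\,2^{-j}\,\mathbf P_q\{w>2^{-j-1}\}.$$

The sum of $2^{-j}$ over those $j$ with $2^{-j-1}<w$ is at most $4w$. The total is therefore at most $(1+8a)\mathbf E_qw$. ∎

Lemma 5 is proved in Appendix C.

## 6 Using a Planner

Algorithm 1 searches over a confidence set, whereas the algorithm of Lee et al. (2023) only calls a planner for a known POMDP. At the cost of a factor $\sqrt L$ we can do the same. Let $\iota:=\lceil\log_2K\rceil$ and

$$\phi(\beta):=\sum_{j=0}^\iota2^{-j}\big(1-e^{-4^j\beta}\big).$$

**Theorem 7.** *Suppose $\pi_k$ maximises $\mathbf E_{\hat p_k}^\pi[R+72\phi(\beta_k)]$ over all policies. Then the regret is $O(\sqrt{DKL})$ with probability at least $1-\delta$. For a POMDP with per-step rewards in $[0,1/H]$, finding $\pi_k$ is one planning problem in a known POMDP with $2(\iota+1)X$ latent states.*

**Proof.** Let $w=\min\{1,\sqrt\beta\}$. Bound $1-e^{-x}$ by $\min\{1,x\}$ and split the sum at $2^{-j}=w$. This gives $\phi(\beta)\le4w$. If $w\ge2^{-\iota}$, the first term with $2^{-j}\le w$ is at least $(1-1/e)w/2$. Hence $w\le4\phi(\beta)+1/K$ in all cases.

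Suppose $p\in\mathcal M_K$. Lemma 4 gives $|V_p^\pi-V_{\hat p_k}^\pi|\le18\,\mathbf E_{\hat p_k}^\pi w_k$ for every $\pi$. The maximised objective is therefore at least $V_p^{\pi^*}-18/K$. It is also at most $V_p^{\pi_k}+306\,\mathbf E_{\hat p_k}^{\pi_k}w_k$. By (3) and Lemma 15, the regret is

$$O\Big(\sum_kw_k(\tau_k)+L\Big)$$

with probability at least $1-\delta$. By inequality (6) of Appendix C and Cauchy–Schwarz, the sum is at most $\sqrt{2DKL}$.

For the last claim, extend the latent state of $\hat p_k$ by two hidden variables. One is an index $j$, uniform on $\{0,\dots,\iota\}$ and fixed during the episode. The other is a flag, initially lowered.

At a step that uses emission row $z$ and transition row $z'$, a lowered flag is raised with probability $1-\exp(-4^j(b_{k,z}+b_{k,z'}))$. Raising it pays $72(\iota+1)2^{-j}$. Given the original trajectory, the expected payment is $72\phi(\beta_k)$. The observations, and hence the policies, are unchanged. ∎

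## 7 Lower Bounds

**Theorem 8.** *Let $A\ge2$. Under the basic conditions in the table, for every $K\ge1$,*

$$\operatorname{Err}(K)\ge c\min\left\{\frac1{\log\Gamma},\ \sqrt{\frac B{K\log\Gamma}}\right\}.$$

*If the further conditions also hold, then $\operatorname{Err}(K)\ge c\min\{1,\sqrt{B/K}\}$.*

| | Latent MDPs | POMDPs |
|---|---|---|
| Basic | $M\ge2$, $S\ge12$, $2\le\Gamma\le S$, $H\ge4\log_2S$ | $Y\ge2$, $X\ge48$, $2\le\Gamma\le X$, $H\ge4\log_2X$ |
| Further | $M\ge4$, $S\ge6\log_2A$, $H\ge4\log_2(SA)$, $K\ge MS\Gamma A^5$ | $X\ge24\log_2A$, $H\ge4\log_2(XA)$, $K\ge X\Gamma A^5$ |

**Corollary 9.** *Take $\delta=1/K$ in the definition of $L$. Under the basic conditions,*

$$\frac c{\log\Gamma}\min\{K,\sqrt{BK}\}\le\operatorname{Reg}(K)\le CL\min\{K,\sqrt{BK}\}.$$

*If the further conditions hold, and also $\Gamma\ge L$ and $K\ge BL^4$, then*

$$\operatorname{Reg}(K)=\Theta\big(\sqrt{BK}\big)\qquad\text{and}\qquad\operatorname{Err}(K)=\Theta\big(\sqrt{B/K}\big),$$

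*with universal constants.*

**Proof.** Combine Theorems 2 and 8 with $\operatorname{Reg}(K)\ge K\operatorname{Err}(K)$. The failure event adds at most $1$ to the expected regret. For the first claim use $D=O(BL)$. For the second use $D=O(B)$ and $BL^2\le\sqrt{BK}$. ∎

With no restriction on successors, the two rates are $S\sqrt{MAK}$ and $\sqrt{(X^2A+XY)K}$.

**Remark 10.** Take $A=Y=2$, $\Gamma=X$ and $H=\lceil4\log_2(2X)\rceil$. Theorem 8 gives $\operatorname{Reg}(K)\ge cX\sqrt K$ for all $K\ge32X^2$. For these parameters, Theorem 4.2 of Lee et al. (2023) asserts regret $\sqrt{XK}$, up to logarithms and terms of lower order in $K$.

If those terms are at most $\operatorname{poly}(X)K^{1/2-c}$, the two statements are incompatible when $K$ is a large power of $X$. So that theorem cannot hold as stated. This conclusion rests on our lower bound alone; we have not traced it to a step of their proof.

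The proof of Theorem 8 is in Appendix A. Here we describe the hard environments.

**Counter example.** The *plain game* has $I$ labels, $N$ arms, $d$ cells and a scale $\eta\in(0,1]$. Its unknown parameter is $\theta\in[-1,1]^{I\times N\times d}$. One round goes as follows.

1. A hidden sign $\sigma$ and a label $i$ are drawn uniformly and independently. The label is shown.
2. The learner picks an arm $a$.
3. A uniform cell $j$ and a sign $y$ are shown, where $y=\sigma$ with probability $(1+\eta\theta_{i,a,j})/2$.
4. The learner guesses $\sigma$ and wins if it is right.

In the *audited game*, the arms are the $N=2^\ell$ strings $a\in\{\pm1\}^\ell$, and we put $\lambda(a):=\sum_{t=1}^\ell2^{-t}a_t$. An independent hidden fair coin makes each round either ordinary or an audit. Before choosing an arm, the learner is shown a cue $u\in\{\pm1\}^\ell$.

- In an ordinary round, $u$ is uniform and the plain game is played.
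- In an audit, the coordinates of $u$ are independent given $\sigma$, with probabilities proportional to $\exp(\sigma2^{-t}u_t)$. The round ends once $a$ is chosen. The learner loses with probability $\exp(-1-\sigma\lambda(a))$ and wins otherwise.

The sign and the type of round are disclosed afterwards.

**Intuition.** Lee et al. (2023) used a guessing problem of this kind to make emissions hard to learn. Placing it in the transitions gives the factor $\Gamma$. The difficulty is to get the factor $A$ as well, because a learner might study one arm and ignore the rest. We prevent this in two ways.

In the plain game, one arm has a slightly larger value of $\sum_j|\theta_{i,a,j}|$ than the others. Recognising that arm is almost as hard as learning all its signs. This is the moment-matching phenomenon of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and it costs a logarithm.

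In the audited game, the audit is a proper scoring rule (Savage, 1971) that makes $a=u$ the best response. A good policy must then use every arm, and no logarithm is lost.

## 8 Conclusion

**Summary.** With hindsight, the minimax regret of latent MDPs and POMDPs is governed by the number $B$ of entries in the model, and the horizon enters only logarithmically. This settles the question of Zhou, Wang and Du about $\Gamma$. It also settles, up to logarithms, the question of Lee et al. about $H$. Logarithmic gaps remain when $K$ is small or $\Gamma<L$. Unlike the bound of Zhou, Wang and Du, our upper bound does not adapt to the variance of the instance.

**Running time.** We make no claim that Algorithm 1 is efficient. The variant in Section 6 needs one planning call per episode, but exact POMDP planning is itself intractable in general. Constants have not been optimised.

## A Proof of Lower Bounds

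We first bound the error in the two games, and then build the games inside the two models.

A *strategy* chooses an arm for each label and cue, and a guess for each label, cue and pair $(j,y)$. A win pays an amount in $[1/4,1/2]$ that may depend on the type of round. A loss pays nothing. The *error* of a strategy is the shortfall of its expected payment from the best possible. We show that every learner, after $K$ rounds, recommends a strategy with large expected error for some $\theta$.

Suppose a strategy uses arm $a$ at label $i$ and guesses $g(y)$ in cell $j$. In an ordinary round that reaches this cell, it wins with probability

$$\tfrac12\big(1+\eta\,\theta_{i,a,j}\,\psi\big),\qquad\psi:=\tfrac12\big(g(+1)-g(-1)\big)\in\{-1,0,1\}.\tag4$$

**Lemma 11.** *Let $\eta=\min\{1/2,\sqrt{INd/(6K)}\}$. The minimax error is at least $\eta/64$ in the plain game with $N=1$. The same holds in the audited game if $\eta\le N^{-2}$.*

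**Proof.** Draw $\theta$ uniformly from $\{\pm1\}^{I\times N\times d}$, and consider the audited game.

Let $\zeta:=\prod_t\cosh2^{-t}\le e^{1/6}$. In an audit with sign $\sigma$, cue $u$ has probability $e^{\sigma\lambda(u)}/(\zeta N)$. Fix a label, and suppose the strategy answers $u$ with arm $a$. The probability that the round is an audit, has cue $u$ and is lost equals

$$\frac14\sum_\sigma\frac{e^{\sigma\lambda(u)}}{\zeta N}\,e^{-1-\sigma\lambda(a)}=\frac{\cosh(\lambda(u)-\lambda(a))}{2e\zeta N}.$$

This is smallest at $a=u$. Distinct values of $\lambda$ differ by at least $2/N$, so any other arm adds at least $1/(e\zeta N^3)\ge\eta/(4N)$.

By (4), every arm offers the same best winning probability, $(1+\eta)/2$, in ordinary rounds. The optimal strategy is therefore optimal in both types of round, and the two contributions to the error are non-negative.

Let $\hat\theta_{i,u,j}$ be the sign of the $\psi$ used at $(i,u,j)$, with ties broken as $+1$. Suppose the strategy answers $u$ with $a=u$. Then each $j$ with $\hat\theta_{i,u,j}\ne\theta_{i,u,j}$ lowers the winning probability at label $i$ by at least $\frac1{2Nd}\cdot\frac\eta2$. If it answers with $a\ne u$, the audit alone costs at least $d$ times this amount. Since a win pays at least $1/4$,

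$$\text{error}\ge\frac\eta{16}\cdot\frac{|\{x:\hat\theta_x\ne\theta_x\}|}{INd},$$

where $x$ ranges over the coordinates of $\theta$. For the plain game with $N=1$, the same inequality follows directly from (4).

We finish with Assouad's argument. Let $\theta^x$ be $\theta$ with coordinate $x$ flipped, and let $n_x$ count the rounds in which that coordinate is sampled. The only randomness that depends on $\theta$ is the sign $\sigma y$. So, even with hindsight, the chain rule gives

$$\mathrm{KL}(\mathbf P_\theta,\mathbf P_{\theta^x})=\eta\log\frac{1+\eta}{1-\eta}\;\mathbf E_\theta n_x\le3\eta^2\,\mathbf E_\theta n_x.$$

Since $\sum_xn_x\le K$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over $\theta$ and $x$, by $\sqrt{3\eta^2K/(2INd)}\le1/2$. The expected fraction of wrong signs is thus at least $1/4$. ∎

**Lemma 12.** *In the plain game with $N\ge2$, there is a choice of $\eta$ for which the minimax error is at least*

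$$c\min\left\{\frac1{\log2d},\ \sqrt{\frac{INd}{K\log2d}}\right\}.$$

**Proof.** The informative part of a pull of arm $(i,a)$ is the pair $(j,\sigma y)$, which we call a *sample*. It consists of a uniform cell and a sign with mean $\eta\theta_{i,a,j}$. For $\vartheta\in[-1,1]^d$, write $\|\vartheta\|:=\frac1d\sum_j|\vartheta_j|$.

**Two priors.** We claim that there are a universal $c_1>0$ and priors $\mu_0,\mu_1$ on $[-1,1]^d$ with the following properties.

1. For some $v$, we have $\|\vartheta\|\le v$ almost surely under $\mu_0$, and $\|\vartheta\|\ge v+c_1/\log2d$ almost surely under $\mu_1$.
2. If $n\eta^2\le c_1d\log2d$, the marginal laws of $n$ samples under the two priors are within $1/8$ in total variation.

Let $d_0$ be a sufficiently large universal constant. For $d\le d_0$, take point masses at $0$ and at $(1,\dots,1)$. The divergence per sample is at most $\eta^2$, so Pinsker's inequality proves the claim for small $c_1$.

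For $d>d_0$, take $\nu_0,\nu_1$ from Theorem 14 with $r=2\lceil\log_2d\rceil$. Let $\mu_b$ be the product measure $\nu_b^{\otimes d}$, conditioned on $\|\vartheta\|$ being within $c_0/(3r)$ of its mean. This gives property 1. By Hoeffding's inequality, each conditioning event has probability at least $31/32$ when $d_0$ is large. It remains to bound the distance under the product priors by $1/16$.

Condition on the sequence of cells, and let cell $j$ occur $n_j$ times. Signs in different cells are then independent. Under $\nu_b^{\otimes d}$, the signs $s_1,\dots,s_{n_j}$ in cell $j$ have the following density with respect to the uniform law:

$$\int\prod_t(1+\eta xs_t)\,\nu_b(dx)=\sum_{U\subseteq\{1,\dots,n_j\}}\eta^{|U|}\Big(\int x^{|U|}\,\nu_b(dx)\Big)\prod_{t\in U}s_t.$$

Terms with $|U|\le r$ agree for $b=0,1$. By Parseval's identity, the distance in this cell is at most $\big(\sum_{k>r}\binom{n_j}k\eta^{2k}\big)^{1/2}$.

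Now $\mathbf E\binom{n_j}k=\binom nkd^{-k}\le(en/(kd))^k$. For small $c_1$ we also have $n\eta^2/d\le r/(4e)$. Summing over cells and using Jensen's inequality bounds the total distance by

$$d\Big(\sum_{k>r}4^{-k}\Big)^{1/2}\le d\,2^{-r}\le\frac1d\le\frac1{16}.$$

This proves the claim.

**Finding the special arm.** Independently for each label, choose a special arm uniformly. Draw its parameters from $\mu_1$, and draw those of the other arms independently from $\mu_0$. Set

$$n:=\Big\lfloor\frac{8K}{IN}\Big\rfloor,\qquad\eta^2:=\min\Big\{1,\ \frac{c_1INd\log2d}{8K}\Big\},$$

so that property 2 applies.

Fix a label $i$. Let $\mathbf P_a$ be the law of the interaction given that its special arm is $a$. Let $\mathbf P_0$ be the law when all its arms are instead drawn from $\mu_0$. Let $E_a$ be the event that $(i,a)$ is pulled at most $n$ times and the recommended strategy does not choose $a$ at label $i$.

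Generate the samples of each arm in advance. The event $E_a$ depends on the samples of $(i,a)$ only through the first $n$. All other randomness is independent of these samples and has the same law under $\mathbf P_a$ and $\mathbf P_0$. Hence $\mathbf P_a(E_a)\ge\mathbf P_0(E_a)-1/8$.

The expected number of pulls at label $i$ is $K/I$. Markov's inequality therefore gives

$$\frac1N\sum_a\mathbf P_a(E_a)\ge1-\frac1N-\frac K{IN(n+1)}-\frac18\ge\frac14.$$

By (4), the best winning probability with arm $a$ is $(1+\eta\|\theta_{i,a}\|)/2$. By property 1, missing the special arm lowers it by at least $\eta c_1/(2\log2d)$. The expected error is thus at least $\eta c_1/(32\log2d)$, as required. ∎

**Proof of Theorem 8.** For POMDPs put $S:=\lfloor X/4\rfloor$. In the plain game take $N=A$ and $\ell=0$. In the audited game take $\ell=\lfloor\log_2A\rfloor$, so that $6\ell\le S$ under the further conditions.

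Let $\kappa\ge1$ be the largest integer with $2^{\kappa+1}\le S/3$. Let $d$ be the largest power of two with $d\le\min\{\Gamma/2,S/12\}$. Then $2^\kappa\ge S/12$ and $d\ge\Gamma/120$.

**The graph.** An episode moves through the stages

$$\text{start}\ \to\ \text{cue chain}\ \to\ \text{label tree}\ \to\ \text{read-out}\ \to\ \oplus\text{ or }\ominus.$$

- The cue chain has nodes $(t,\pm1)$ for $1\le t\le\ell$. The path through it spells $u$.
- The label tree consists of the non-empty sign strings of length at most $\kappa$. Each step appends a uniform sign.
- The action at a leaf is the arm. An audit then moves to $\oplus$ for a win or $\ominus$ for a loss. An ordinary round moves to the read-out node $(j,y)$, written as a string of $\log_2(2d)$ signs.
- Each read-out step deletes the last sign. At a string of length one the action is the guess, which leads to $\oplus$ or $\ominus$.
- The nodes $\oplus$ and $\ominus$ are absorbing, and $\oplus$ pays $1/(2H)$ per step.

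Actions have no other effect, and surplus actions copy existing ones.

There are fewer than $2\ell+2^{\kappa+1}+4d\le S$ nodes. Given $\sigma$ and the type of round, transitions are Markov, do not depend on time, and have at most $2d\le\Gamma$ successors. At most $\ell+\kappa+\log_2d+2\le H/2$ steps precede absorption. A win therefore pays between $1/4$ and $1/2$, and the amount depends only on the type of round.

**Latent MDPs.** The states are the nodes. A context consists of $\sigma$, the type of round and a group number $g$, and is drawn uniformly. There are $\lfloor M/2\rfloor$ groups in the plain game and $\lfloor M/4\rfloor$ in the audited game.

The start node pays $g/(2M)$. This reveals $g$ and does not affect differences in value. The label is the pair formed by $g$ and the leaf, so $cMS\le I\le MS$. (If rewards were unobserved, a chain of $2\lceil\log_2M\rceil$ extra states could spell out $g$ instead.)

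Every policy induces a strategy, every strategy arises this way, and an episode gives exactly the information of one round. Lemma 12 proves the first bound. Under the further conditions,

$$\frac{INd}{6K}\le A^{-4}\le N^{-4},$$

so Lemma 11 proves the second.

**POMDPs.** The latent state consists of the node, $\sigma$ and the type of round, which gives at most $4S\le X$ states. Each cue, tree or read-out node emits its last sign, and the other nodes emit $+1$.

The agent therefore knows the cue and the leaf when it picks an arm, and knows $(j,y)$ when it guesses. With $I=2^\kappa$, the same two lemmas give both bounds with $XA\Gamma$ in place of $B$.

For the term $XY$, omit the cue chain and the read-out, and put one extra node below each leaf. This node emits $(j,y)$ directly, with $\lfloor Y/2\rfloor$ cells, and the action there is the guess. This is the plain game with $N=1$, and is essentially the construction of Lee et al. (2023). Lemma 11 gives error at least $c\min\{1,\sqrt{XY/K}\}$. Taking the worse of the two families completes the proof. ∎

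## B Technical Results

**Theorem 13 (Agrawal, 2020, Theorem I.3).** *Let $\hat p$ be the empirical distribution of $n$ independent samples from a distribution $p$ on $d$ points. For $0\le t<n$,*

$$\mathbf E\exp\big(t\,\mathrm{KL}(\hat p,p)\big)\le(1-t/n)^{-(d-1)}.$$

**Theorem 14 (Cai and Low, 2011, Lemma 1).** *There is a universal $c_0>0$ with the following property. For every even $r\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $r$ and which satisfy*

$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_0/r.$$

In the cited lemma the difference equals twice the error of the best uniform approximation of $|x|$ by polynomials of degree $r$. By Bernstein's theorem, also stated there, this error has order $1/r$.

**Lemma 15.** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted, and let $\mu_k$ be the mean of $\xi_k$ given the past. Each of the inequalities*

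$$\sum\xi_k\le2\sum\mu_k+L,\qquad\sum\mu_k\le2\sum\xi_k+2L$$

*fails with probability at most $e^{-L}$.*

**Proof.** By convexity, $e^\xi\le1+(e-1)\xi$ and $e^{-\xi}\le1-(1-1/e)\xi$ on $[0,1]$. Hence $\exp\sum(\xi_k-2\mu_k)$ and $\exp\sum(\mu_k/2-\xi_k)$ are supermartingales. Apply Markov's inequality. ∎

## C Proof of Lemma 5

We start with a potential inequality of the kind used in linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011). For any $m\le K$ and any set of episodes $J\subseteq\{m,\dots,K\}$,

$$\sum_{k\in J}w_k(\tau_k)^2\le2D\log\Big(1+\frac1D\sum_{k\in J}\beta_m(\tau_k)\Big).\tag5$$

To prove it, let $v_{k,z}$ count the draws from row $z$ in episode $k$. For $k\in J$ put

$$x_{k,z}:=c_z+n_{m,z}+\sum_{i\in J,\ i<k}v_{i,z}\ \le\ c_z+n_{k,z}.$$

Since $c_z\ge1$ and $\min\{1,x\}\le2\log(1+x)$,

$$w_k(\tau_k)^2\le\sum_zc_z\min\Big\{1,\frac{v_{k,z}}{x_{k,z}}\Big\}\le2\sum_zc_z\log\Big(1+\frac{v_{k,z}}{x_{k,z}}\Big).$$

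Summed over $k\in J$, the right side telescopes to

$$2\sum_zc_z\log\Big(1+\frac{\sum_{k\in J}v_{k,z}}{c_z+n_{m,z}}\Big).$$

Jensen's inequality with weights $c_z/D$ gives (5). Since $\beta_m\le T$, we also have

$$\sum_{k\in J}w_k(\tau_k)^2\le2D\log(1+KT)\le2DL.\tag6$$

Now let $\rho:=\sqrt{D/m}$. We partition the episodes $m\le k<2m$ by their width at time $m$, much as Lattimore and Hutter (2012) partition states by weight.

**Full width.** Let $J_\infty$ contain the episodes with $w_m(\tau_k)=1$. Using $x\le\alpha+x^2/(4\alpha)$ and (6),

$$\sum_{k\in J_\infty}w_k(\tau_k)\le\alpha\sum_{k\in J_\infty}w_m(\tau_k)+\frac{DL}{2\alpha}.$$

**Small width.** Among the remaining episodes, those with $w_m(\tau_k)\le\rho$ contribute at most $m\rho=\sqrt{Dm}$, because $w_k\le w_m$.

**Intermediate width.** For $j\ge1$, let $J_j$ contain the remaining episodes with $2^{j-1}\rho<w_m(\tau_k)\le2^j\rho$. These have $\beta_m(\tau_k)=w_m(\tau_k)^2\le4^jD/m$, so (5) gives

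$$\sum_{k\in J_j}w_k(\tau_k)^2\le2D\log(1+4^j)\le4jD.$$

Using $x\le t+x^2/(4t)$ with $t=\alpha2^{j-1}\rho$, we obtain

$$\sum_{k\in J_j}w_k(\tau_k)\le\alpha\sum_{k\in J_j}w_m(\tau_k)+\frac j{2^{j-1}}\cdot\frac{\sqrt{Dm}}\alpha.$$

Since $\sum_{j\ge1}j/2^{j-1}=4$, adding the three parts proves the lemma. ∎

## D Table of Notation

| Symbol | Meaning |
|---|---|
| $M,S$ | Numbers of contexts and states of a latent MDP |
| $X,Y$ | Numbers of latent states and observations of a POMDP |
| $A,H,K$ | Number of actions, horizon, number of episodes |
| $\Gamma$ | Largest number of successors of a transition |
| $B$ | $MSA\Gamma$ or $XA\Gamma+XY$ |
| $Z,d_z,T$ | Set of rows, support bound of row $z$, draws per episode |
| $L$ | $\log(4\lvert Z\rvert KT/\delta)$ |
| $c_z,D$ | $d_z+L$ and $\sum_zc_z$ |
| $b_{k,z}$ | Uncertainty of row $z$, equal to $c_z/(c_z+n_{k,z})$ |
| $\beta_k,w_k$ | Total uncertainty and width of a trajectory |
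| $\mathcal M_k,\Pi_k$ | Plausible models and plausible policies |
| $G_k$ | Largest true expected width in $\Pi_k$ |
| $I,N,d,\eta$ | Labels, arms, cells and scale in the lower-bound games |
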